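# The cost of not knowing the reproduction number in epidemic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When intervention costs scale with the number of infected, it has been argued that one well-chosen constant control level makes prevalence feedback unnecessary [1]. Choosing that level requires transmission parameters, which must be learnt from the outbreak being controlled. Here we determine the worst-case cost of this learning for fully observed stochastic SIR and SEIR epidemics with costs proportional to the number of infectious individuals. For a population of size $N\to\infty$ with $N^{\alpha+o(1)}$ initial cases, $0\le\alpha<1/3$, we construct intervention costs under which every policy pays, for some value of $\mathcal R_0$, at least
$$\exp\Big[\big(\sqrt{1-3\alpha}-o(1)\big)\sqrt{\ln N\,\ln\ln N}\Big]$$
times as much as the best constant level. This holds even when $\mathcal R_0$ is the only unknown and is known up to $o(1)$. The bound is sharp, including the constant in the exponent. We attain it, against the fully informed optimum, with a policy that assumes only that stricter measures cost no less and do not raise transmission. With between $N^{1/3}$ and $N/2$ initial cases the loss is at most polylogarithmic. Policies that depend only on the current state lose a factor of order at least $N^{2/5}$ in an SIR example with one initial case.

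---

At the start of an outbreak, a policy maker may know what each restriction costs without knowing which one will be enough. Finding out requires observing transmission, and the epidemic grows while an insufficient measure is being assessed.

Pugliese Carratelli, Cheng, Parag and Lestas [1] study stochastic epidemics with known parameters and costs $g_c(i,u)=c_1+c_2iz(u)+c_3i$. They report that the optimal measure does not increase with prevalence, with a proof for their SI model and computations for SIR and SEIR. They recommend a suitably chosen constant level, with surveillance serving to estimate $\mathcal R_0$ and the effect $h(u)$ of the measures. Their objective does not charge for this estimation. We ask how close any policy can come to the recommended constant once it does.

Epidemic control under parameter uncertainty has been studied for specific models and costs [2,3,4]. Limits are also known on detecting resurgence [5] and on curing a network whose infection state is hidden [6]. The closest work to ours is on agnostic control. Carruth, Eggl, Fefferman, Rowley and Weber [7] show that a scalar linear system with an unknown growth rate and quadratic costs can be controlled, on a fixed horizon, within a constant factor of the informed optimum (see also [8]). We are not aware of an earlier determination of this factor for epidemic models. Here we show that it can exceed every power of $\ln N$, and we find its logarithm to leading order.

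> **Epidemic models box 1**
>
> Initially $n\le N/2$ individuals are infectious and $N-n$ are susceptible. Infections occur at rate $\gamma\mathcal R(u)SI/N$, where $\mathcal R(u)=\mathcal R_0h(u)$, and recoveries at rate $\gamma I$. In the SIR model a new case is infectious at once. In the SEIR model it is first exposed for an exponential time. *Prevalence* $X$ means $I$ for SIR and $E+I$ for SEIR.
>
> A *menu* is a finite set of measures $\mathcal U\subset[0,1]$ containing $0$, with a non-decreasing cost $c(u)$ normalised by $c(0)=1$. The running cost is $g_c(i,u)=i\,c(u)$. This is the cost of [1] with non-decreasing $z$ and with $c_1=0$, as in its Fig. 3. The function $h\ge0$ is non-increasing.
>
> A *policy* may use the menu, $N$, $n$, the whole past of all compartments and independent randomness. It may change the measure at any time. Its cost is
> $$J=\gamma\,\mathbb E\int_0^\infty I(\tau)\,c(u(\tau))\,d\tau .$$
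> For given $\mathcal R_0$ and $h$, let $J^*$ be the least cost of any policy and $J^{\rm con}$ the least cost of a constant measure. Then $n\le J^*\le J^{\rm con}\le N$.

## 1 Results

We measure the cost of learning by
$$\rho(N,n)=\sup_{\text{menus}}\ \inf_{\text{policies}}\ \sup_{\mathcal R_0,\,h}\ \frac{J}{J^*}.$$
Write $L(N)=\exp\sqrt{\ln N\ln\ln N}$. Theorems 1 and 2 show that, for both models,
$$\rho(N,n)=L(N)^{\sqrt{1-3\alpha}+o(1)}\qquad\text{if } n=N^{\alpha+o(1)},\quad 0\le\alpha<\tfrac13. \tag{1}$$
They also show that (1) is unchanged if $J^{\rm con}$ replaces $J^*$.

### 1.1 No policy can keep up with the best constant

**Theorem 1.** *Fix $\bar{\mathcal R}>1$ and $0\le\alpha<1/3$. Consider the SIR or SEIR model with $n=N^{\alpha+o(1)}$ and the known effect $h(u)=1-u$. For large $N$ there are a menu and finitely many values of $\mathcal R_0$, all equal to $\bar{\mathcal R}+o(1)$, such that every policy satisfies*
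$$J\ge L(N)^{\sqrt{1-3\alpha}-o(1)}\,J^{\rm con}$$
*for at least one of these values.*

The bound covers every scheme that estimates $\mathcal R_0$ from the outbreak and then fixes a level. It also covers every Bayesian or learning-based scheme.

The menu is a ladder in which each measure costs much more than the previous one and lowers transmission slightly further. An insufficient rung slows the epidemic, so more cases are needed to discover that it is insufficient. By the time the effective measure can be justified, it must be paid for on many more cases.

### 1.2 Escalating after fast doublings attains the limit

**Theorem 2.** *In the SIR or SEIR model, every menu admits a policy, depending only on the menu, $N$ and $n$, with the following guarantees for all $\mathcal R_0>0$ and all non-increasing $h$.*

1. *If $n=N^{\alpha+o(1)}$ with fixed $0\le\alpha<1/3$, then $J\le L(N)^{\sqrt{1-3\alpha}+o(1)}J^*$.*
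2. *If $N^{1/3}\le n\le N/2$, then $J=O(\ln^{20}N)\,J^*$.*

*The bounds hold as $N\to\infty$, uniformly in the menu, $\mathcal R_0$ and $h$.*

While prevalence is low, the policy relaxes after a slow doubling, in the direction found in [1]. It tightens after a fast doubling, which is evidence that its spending is too low. In the second regime it only runs short trials and then fixes a constant level. The boundary $N^{1/3}$ is the known scale of near-critical epidemics [9,10].

### 1.3 State feedback is not enough

With known parameters it suffices to consider policies $u(s,i)$ that depend only on the current state. With unknown $\mathcal R_0$ this restriction can cost a power of $N$, even for the linear costs plotted in [1].

**Theorem 3.** *Consider the SIR model with $n=1$, $\{0,1\}\subseteq\mathcal U$, $h(u)=1-u$ and $g_c(i,u)=i+\zeta iu$, where $\zeta=N^{3/5}$. For large $N$, every policy of the form $u(s,i)$ satisfies*
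$$J\ge \tfrac1{500}N^{2/5}J^{\rm con}$$
*for some $\mathcal R_0\in[1/2,3]$.*

By Theorem 2, memory reduces this factor to $N^{o(1)}$.

These are asymptotic worst-case results, and the menus in Theorems 1 and 3 depend on $N$. The logarithmic factors in Theorem 2 are large, so its policy establishes the limit but is not intended for deployment. We do not claim that the exponent $2/5$ is optimal.

## 2 Methods

Theory box 1 outlines the arguments. This section sets up the tools and defines the policy, and the Supplementary Information gives the proofs. Throughout, $\lambda=\ln N$ and $N$ is sufficiently large.

> **Theory box 1**
>
> Counted event by event, prevalence is a $\pm1$ walk whose drift depends on the measure. Ruling out one rung of the ladder can multiply prevalence by $b=\lambda^{1/2+o(1)}$. After $p$ rungs, a policy aiming at ratio $b^K$ can afford to raise its spending by about $b^{K-p}$. These steps must span a range of about $N/n^3$. The balance $b^{K(K+1)/2}\approx N/n^3$ gives (1).
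>
> The lower bound uses a change of measure, in the manner of Lai and Robbins [11], on each rung. The policy combines sequential tests [12] with the budget guessing of online algorithms [13]. Dividing the run at doublings of the state, and reacting to the time each doubling takes, is an idea of [7].

### 2.1 The event chain

Call infections and recoveries *events*, and let $T\le2N$ be their number. Let $u_t$ be the measure in force when event $t$ occurs, and let $S_t,X_t$ be the values just after it.

Both event rates are proportional to $I$. Hence, given the history strictly before event $t$ and the time of that event, the step $X_t-X_{t-1}=\pm1$ has mean
$$d_t=\psi\big(\mathcal R(u_t)S_{t-1}/N\big),\qquad \psi(r)=\frac{r-1}{r+1}=\tanh\Big(\frac{\ln r}2\Big).$$
We call $d_t$ the *drift*. Since $\gamma I$ is the recovery intensity, $J$ is the expected sum of $c(u_t)$ over recoveries. (See [14] for these facts about point processes.) At least half of all events are recoveries, so
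$$J=\mathbb E\sum_{t\le T}c(u_t)\frac{1-d_t}2,\qquad \mathbb ET\le2J. \tag{2}$$

Let $d(u)$ be the drift of $u$ in the initial state. It is non-increasing in $u$. For $t\le N/4$ we have $\ln(S_0/S_{t-1})\le4t/N$. Therefore
$$d_t\le d(u_t)\ \text{ always},\qquad d_t\ge d(u_t)-2t/N\ \text{ for } t\le N/4. \tag{3}$$

The process $M_t=X_t-n-\sum_{j\le t}d_j$, stopped at $T$, is a martingale. By Hoeffding's lemma [15], $\exp(\kappa M_t-\kappa^2(t\wedge T)/2)$ is a supermartingale for every real $\kappa$. Let $\Delta_j$ be the increment of $M$, or of $-M$, over the $j$ events following a stopping time. The maximal inequality gives, conditionally on the past and for $x,y>0$,
$$\mathbb P(\exists j:\Delta_j\ge x+yj)\le e^{-2xy},\qquad \mathbb P\Big(\max_{j\le t}\Delta_j\ge x\Big)\le e^{-x^2/(2t)}. \tag{4}$$

Finally, suppose $r=\mathcal R(u)(N-n)/N<1$. Holding $u$ gives $\mathbb ET\le n/|d(u)|$, and there are $(T+n)/2$ recoveries. Thus
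$$J^{\rm con}\le c(u)\,n/(1-r). \tag{5}$$

### 2.2 The policy

Put $\Lambda=16\lceil\lambda^2\rceil$ and $m_0=\max(n,\Lambda^3)$. For $y\ge1$, let $u[y]$ be the strictest measure of cost at most $y$.

**Trials.** Let $\theta$ be plus or minus an integer power of two, with $|\theta|\le2$. A *trial of $u$ against $\theta$* holds $u$ and records $Y_j$, the change in prevalence over its first $j$ events minus $\theta j$. It stops when $|Y_j|\ge\Lambda/|\theta|$ or $j=4\Lambda/\theta^2$. It *succeeds* if it stops with $Y_j\le-\Lambda/|\theta|$.

**Searches.** Given a scale $m\in[m_0,N]$ and a budget $B$, put
$$\eta=\max\big(\Lambda^3/m,\sqrt{m/N}\big),\qquad y_\theta=\begin{cases}B|\theta|,&\theta<0,\\ Bm/(\theta N),&\theta>0.\end{cases}$$
Search$(m,B)$ runs a trial of $u[y_\theta]$ against each $\theta$ with $\eta\le|\theta|\le2$ and $y_\theta\ge1$. If one succeeds, the policy *commits*, meaning that it keeps that measure for ever.

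The policy has three stages, and stops if the epidemic ends.

**Start-up.** If $n<m_0$, hold $u=0$ until prevalence reaches $m_0$.

**Calibration.** For $B=1,2,4,\dots$ up to $2\Lambda^{10}N$, run Search$(m_0,B)$. In regime 2 of Theorem 2 this completes the policy.

In regime 1, follow each search with $B\ge m_0$ by an *extra trial*, of $u[B/m_0]$ against the least power of two $\theta_0\ge2\Lambda^3/m_0$. If it succeeds, set $B_0=B$ and begin the rounds.

**Rounds.** Put $\ell=\sqrt\lambda\ln\lambda$ and $b=\ell\ln\lambda$. Let $K$ be the least positive integer with $b^{K(K+1)/2}\ge\Lambda^{14}N/n^3$, and define
$$B_{p+1}=b^{\max(K-p,\,1)}B_p .$$
Start in *tier* $p=0$. For $m=m_0,2m_0,4m_0,\dots$, round $m$ is as follows.

1. Run Search$(m,B_p)$.
2. Hold $u[B_p/m]$ until prevalence reaches $2m$.
3. *Escalate* to tier $p+1$ if the hold took at most $m^2/\ell$ events, or if $m$ is *large*, meaning $m\ge\min(B_p/2,\,N^{1/3}/\Lambda)$.

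Step 3 preserves $m\le B_p$, so step 2 is well defined.

The start-up *times out* after $\Lambda m_0^2$ events, and the hold in round $m$ times out after $\Lambda m^2$ events. After a time-out, or if calibration exhausts its budgets, the policy keeps $u=0$ for ever.

## Supplementary Information

### S1 Derivation of Theorem 1

**The ladder.** In this section only, set
$$w=\lceil18\ln\lambda\rceil+14,\qquad b=\lfloor\sqrt\lambda/w\rfloor,\qquad \ell=wb,$$
and let $K$ be the largest integer with $b^{K(K+7)/2}\le N/(2n^3)$. Then $\ell\sim\sqrt\lambda$, $K\le\sqrt\lambda$ and $\ln b\sim\frac12\ln\lambda$. It follows that
$$\rho:=\frac{b^Ke^{-13\ell}}{6\ell}=L(N)^{\sqrt{1-3\alpha}+o(1)} .$$

Let $x_p=\lceil n/\ell\rceil b^p$, so that $x_0\le n\le\ell x_0$. Put $\varepsilon_0=\ln\bar{\mathcal R}$ and $\varepsilon_p=1/x_p$ for $p\ge1$. For $0\le q\le K$, *rung* $q$ is the measure $1-e^{\varepsilon_q-\varepsilon_0}$. Its cost $C_q$ is defined by
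$$C_0=1,\qquad C_{q+1}=b^{K-q}C_q .$$
In particular $C_{K+1}=C_K=b^{K(K+1)/2}$.

For $1\le p\le K$, *scenario* $p$ has $\mathcal R_0=\bar{\mathcal R}e^{-2\varepsilon_p}N/(N-n)$. In it, rung $q$ has initial drift $\psi(e^{\varepsilon_q-2\varepsilon_p})$.

Fix a policy, with law $\mathbb P_p$ and cost $J_p$ in scenario $p$. Suppose that its cost is at most $\rho J^{\rm con}$ in every scenario. Applying (5) to rung $p$ gives
$$J_p\le2\rho\,C_p\,n\,x_p\le\tfrac13e^{-13\ell}C_{p+1}x_p^2 . \tag{6}$$
We will contradict (6) for $p=K$.

**The policy cannot climb early.** Put $t_0=\ell$, $t_p=\ell x_p^2$ for $1\le p<K$, and $t_K=\lfloor N/(2x_K)\rfloor$. The choice of $K$ gives $t_K\ge C_Kx_K^2\ge t_{K-1}$.

For $1\le p<K$, let $A_p$ be the set of histories in which at least $x_p^2$ of the first $t_p$ events occur under rungs above $p$. Let $A_K$ be the set in which at least $x_K^2$ events occur under rung $K$. Under any rung $q\ge1$, an event is a recovery with probability at least $1/3$. So (2) and (6) give
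$$\mathbb P_p(A_p)\le e^{-13\ell}\qquad(1\le p\le K).$$

For $p<K$, passing from scenario $p$ to scenario $K$ multiplies the infection intensity by $a=e^{2\varepsilon_p-2\varepsilon_K}\in[1,1+3/x_p]$ and changes nothing else. On the full history up to event $t_p\wedge T$, the likelihood ratio is [14]
$$D_a=a^\nu e^{-(a-1)H}.$$
Here $\nu\le t_p$ counts infections, and $H$ is their integrated intensity in scenario $p$. Since $D_a^2=\big(a^2/(2a-1)\big)^\nu D_{2a-1}$ and $\mathbb E_pD_{2a-1}\le1$,
$$\mathbb E_pD_a^2\le\big(1+(a-1)^2\big)^{t_p}\le e^{9\ell}.$$
The Cauchy–Schwarz inequality now gives
$$\mathbb P_K(A_p)\le e^{-2\ell}\qquad(1\le p\le K). \tag{7}$$

**The epidemic then escapes.** Work in scenario $K$ with $t\le t_K$. By (3), $d_t\ge d(u_t)-\varepsilon_K$. Rung $K$ therefore has drift at least $-2\varepsilon_K$. For $1\le p<K$, every rung $q\le p$ has drift at least $\varepsilon_p/3$.

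Let $F$ be the set of histories whose first $\ell$ events are infections. Then $\mathbb P_K(F)\ge3^{-\ell}$. Consider a history in $F$ and in no $A_p$. For $\ell\le t\le T\wedge t_K$, let $G_t$ be $n+\ell$ plus the sum of $d_j$ over those $j\in(\ell,t]$ that occur under rungs below $K$. This sequence is non-decreasing, and
$$G_t\ge\frac{t-x_p^2}{3x_p}\qquad\text{whenever } t\le t_p,\ 1\le p\le K. \tag{8}$$

Now let $t_{p-1}\le t\le t_p$. Then also
$$G_t\ge G_{t_{p-1}}\ge\frac{(\ell-1)x_{p-1}}3\ge\frac{(w-1)x_p}3 .$$
For $p\ge2$ the middle inequality is (8), and for $p=1$ it follows from $n+\ell\ge\ell x_0$. The events under rung $K$ contribute total drift at least $-2\varepsilon_Kx_p^2\ge-2x_p$. Averaging the two bounds on $G_t$ gives
$$X_t\ge M_t-M_\ell+\frac{(w-14)x_p}6+\frac t{6x_p}.$$

By (4), conditionally on $F$, the probability that the right side is ever non-positive is at most $e^{-(w-14)/18}\le1/\lambda$. Summing over $p$ and using (7),
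$$\mathbb P_K(T>t_K)\ge3^{-\ell}(1-K/\lambda)-Ke^{-2\ell}\ge e^{-2\ell}.$$
Then (2) gives $J_K\ge\frac12e^{-2\ell}C_Kx_K^2$, contradicting (6). ∎

### S2 Derivation of Theorem 2

We first bound the duration of a hold and the cost of committing. We then show that a small $J^*$ forces the menu to contain measures that the policy can find. Finally we bound the growth of prevalence within each tier.

**Lemma 1.** *Under a fixed measure, prevalence leaves $(0,2m)$ within $8m^2$ events in expectation. It takes more than $\Lambda m^2$ events with probability at most $2^{-\Lambda/16}$.*

*Proof.* The drift is non-increasing in time. While it is non-negative, $X^2$ gains at least $1$ per event in expectation. Afterwards $(2m-X)^2$ does. Each part therefore lasts at most $4m^2$ events in expectation. For the tail bound, apply Markov's inequality to successive blocks of $16m^2$ events. ∎

**Lemma 2.** *Suppose prevalence is at most $2m$ and a measure with current drift at most $\theta$ is kept for ever. The expected number of remaining events is at most $2m/|\theta|$ if $\theta<0$. It is $O(\theta N)$ if $\theta\ge\sqrt{m/N}$.*

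*Proof.* The first claim is optional stopping. For the second we may assume $\theta<1/20$, since $T\le2N$. Initially $\ln(\mathcal R(u)S/N)\le3\theta$. After $\lceil6\theta N\rceil$ further infections it is at most $-3\theta$, and the drift is then at most $-\theta$.

This point, or extinction, is reached within $2m+2\lceil6\theta N\rceil=O(\theta N)$ events. Expected prevalence there is at most $2m+O(\theta^2N)=O(\theta^2N)$. Optional stopping bounds the expected number of later events by $O(\theta N)$. ∎

**Lemma 3.** *Let $A=400J^*/n$, and write $\bar k=\max(k,n)$. At least one of the following holds.*

*(a) Some measure $u$ has $d(u)\le-c(u)/A$.*

*(b) There are reals $k\ge1$ and $\delta\in[1/k,1]$ with $k^2\bar k\le N$, and measures $u,v$, such that*
$$c(u)\le\frac Ak,\qquad d(u)\le\frac1k,\qquad c(v)\le\frac{A\bar k}{\delta N},\qquad d(v)\le\delta .$$

*Proof.* Suppose both fail. Take the largest $k\ge1$ with $k^2\bar k\le N$ for which a measure $u$ as in (b) exists. The choice $k=1$, $u=0$ qualifies. If $k^2\bar k=N$, then (b) holds with $v=u$ and $\delta=1/k$. So $k^2\bar k<N$. By maximality, every measure of cost at most $A/(2k)$ has initial drift above $1/(2k)$.

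Put $\tilde c(v)=c(v)$ if $d(v)\le1/2$, and $\tilde c(v)=0$ otherwise. The preceding observation and the failure of (a) give
$$d(v)\ge\frac1{2k}-\frac{2\tilde c(v)}A\qquad\text{for all }v. \tag{9}$$
The failure of (b) gives $A\bar k<N$, on taking $\delta=1$ and $v=0$. It also gives
$$\tilde c(v)\le\frac{A\bar k}{\delta N}\ \Longrightarrow\ d(v)>\delta\qquad\text{for }\tfrac1k\le\delta\le\tfrac12. \tag{10}$$

Take any policy and let $C=\sum_{t\le T}\tilde c(u_t)$. By (2), $\mathbb EC\le4J$. Let $F=\{T\le N/16,\ C\le A\bar k/16\}$. Markov's inequality gives
$$\mathbb P(F^c)\le\frac{32J}N+\frac{64J}{A\bar k}\le\frac{96J}{A\bar k}.$$

We claim that on $F$,
$$\sum_{t\le T}d_t\ge\frac T{4k}-\frac{2C}A. \tag{11}$$
If $2T/N\le1/(4k)$, this follows from (3) and (9). Otherwise apply (10) with $\delta=8T/N\in(1/k,1/2]$. At most $T/2$ events have $\tilde c(u_t)>A\bar k/(8T)$, and for these $d(u_t)\ge-2\tilde c(u_t)/A$ by (9). All the others have $d(u_t)>8T/N$. By (3) the sum is at least $4T^2/N-2C/A-2T^2/N$, which implies (11).

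Let $\kappa=1/(2\bar k)$ and $Z=\exp\big(-\kappa(n+M_T+T/(4k))\big)$. Since $\kappa^2/2\le\kappa/(4k)$, we have $\mathbb EZ\le e^{-\kappa n}$. On $F$, (11) and $X_T=0$ give $Z\ge e^{-C/(A\bar k)}\ge1-C/(A\bar k)$. Hence
$$\frac n{3\bar k}\le1-e^{-\kappa n}\le\mathbb P(F^c)+\frac{\mathbb EC}{A\bar k}\le\frac{100J}{A\bar k}.$$
So every policy has $J\ge An/300=\frac43J^*$, which is impossible. ∎

Call a trial of $u$ against $\theta$ *safe* if $d(u)\le\theta-|\theta|/2$. Put
$$B^*=\Lambda^{10}J^*/n .$$
For a given budget $B$, call a scale $m$ *calm* if $m<\min(B/2,N^{1/3}/\Lambda)$ and $d(u[B/m])\le1/m$.

**Lemma 4.** *If $B\ge B^*$ and $m_0\le m\le N$, then Search$(m,B)$ contains a safe trial or $m$ is calm.*

*Proof.* We have $B\ge8\Lambda^9A$. Also, $c(v)\le y$ implies $y\ge1$ and $d(u[y])\le d(v)$.

Suppose Lemma 3(a) holds, and put $\varepsilon=c(u)/A\le1$.

- If $\varepsilon\ge4\eta$, take $\theta<0$ with $\varepsilon/4\le|\theta|<\varepsilon/2$. Then $y_\theta\ge c(u)$ and $d(u)\le-2|\theta|$, so this trial is safe.
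- If $\varepsilon<4\eta$ and $m\ge N^{1/3}/\Lambda$, take $\theta\in[\eta,2\eta)$. Here $\eta^2N/m\le\Lambda^9$, so $y_\theta\ge B\eta/(2\Lambda^9)\ge4A\eta>c(u)$. Since $d(u)<0$, this trial is safe.
- If $\varepsilon<4\eta$ and $m<N^{1/3}/\Lambda$, then $\eta=\Lambda^3/m$. Thus $1\le c(u)<4A\Lambda^3/m\le B/(2m)$, and $m$ is calm.

Suppose Lemma 3(b) holds. If $m\le k$ and $m<N^{1/3}/\Lambda$, then $1\le c(u)\le A/m<B/(2m)$ and $d(u)\le1/m$. So $m$ is calm.

Otherwise $m\ge\bar k/\Lambda$, because $m\ge n$ and $k\le N^{1/3}$. Using $\bar k\ge k\ge1/\delta$ and $N\ge k^2\bar k$, we get
$$\frac m{\max(\delta,\eta)}=\min\Big(\frac m\delta,\ \frac{m^2}{\Lambda^3},\ \sqrt{mN}\Big)\ge\frac{\bar k}{\Lambda^5\delta}.$$
Let $\theta\le2$ be the least power of two that is at least $2\max(\delta,\eta)$. Then $y_\theta\ge B\bar k/(4\Lambda^5\delta N)\ge c(v)$ and $d(v)\le\theta/2$, so this trial is safe. ∎

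**Cost of searches and holds.** By (2) we may charge $c(u_t)$ for each event. A trial moves prevalence by at most $6\Lambda/|\theta|$. Its measure costs at most $B|\theta|$, because $m/N\le\theta^2$. Summing geometric series, a search and any extra trial together

- move prevalence by $O(m/\Lambda^2)$,
- take $O(m^2/\Lambda^5)$ events, and
- cost $O(Bm/\Lambda^2)$.

Calibration has $O(\lambda)$ searches. So prevalence stays within $m/\Lambda$ of $m$ throughout all trials at scale $m$. Including holds, at most $3\Lambda m^2$ events occur up to the end of round $m$.

By Lemma 2, committing has expected cost $O(Bm)$. By Lemma 1, so does the hold of a round. Each calibration step and each round therefore has conditional expected cost $O(Bm)$, provided the following errors do not occur.

**Errors.** An *error* is one of three things:

- a safe trial does not succeed;
- a trial against $\theta$ succeeds, but the drift of its measure just afterwards exceeds $\theta$;
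- a time-out occurs.

Let $\Delta_j$ be the increment of $M$ during a trial. In a safe trial $Y_j\le\Delta_j-|\theta|j/2$, so failure requires $\Delta_j\ge\Lambda/|\theta|$ for some $j\le4\Lambda/\theta^2$. In the second case all drifts during the trial exceeded $\theta$. Then $Y_j\ge\Delta_j$, and success requires $\Delta_j\le-\Lambda/|\theta|$. By (4) and Lemma 1, each possible error has probability at most $2^{-\Lambda/16}$.

There are $O(\lambda^2)$ trials and holds, and every measure used costs at most $e^{O(\lambda\ln\lambda)}$. The expected cost incurred after the first error is thus $o(1)$, while $J^*\ge1$. From now on we stop the process at the first error.

Condition on the outcome of calibration. Let $W_p$ be the scale of the first round in tier $p$, and $\Sigma_p$ the sum of the scales of all rounds in that tier. Both are zero if the tier is not reached.

**Lemma 5.** *For every $p$,*
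$$\mathbb E\Sigma_p=O(\lambda)\,\mathbb EW_p\qquad\text{and}\qquad\mathbb EW_{p+1}\le b\,\mathbb EW_p .$$
*If $B_p\ge B^*$, then also $\mathbb EW_{p+1}=O(\lambda e^{-\ell/8})\,\mathbb EW_p$.*

*Proof.* Take $B=B_p$. In a calm round, the drifts of the first $m^2/\ell$ events of the hold sum to at most $m/\ell$. Escalation therefore requires $M$ to rise by $m/2$ during these events. By (4),
$$\mathbb P(\text{a given calm round escalates}\mid\text{past})\le e^{-\ell/8}. \tag{12}$$

Let $k$ be the first of the scales $m_0,2m_0,\dots$ that is not calm. We bound the conditional probability $q_m$ that round $m$ is followed by another round in the same tier.

*Scales $m<k$.* The drift in the hold is at most $d(u[2B/k])\le2/k$, since $k/2$ is calm. Lemma 1 and optional stopping give $2mq_m\le m+m/\Lambda+16m^2/k$. That is,
$$2q_m\le1+1/\Lambda+16m/k .$$
The product of these bounds over all scales below $k$ is at most $e^{17}$.

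*Scales $m\ge k$.* If $m$ is large, then $q_m=0$. Otherwise $k$ is not large either, so $d(u[B/m])\ge d(u[B/k])>1/k$. Since $m^3<N/\Lambda^3$, (3) shows that the drift in the hold is at least
$$1/k-6\Lambda m^2/N\ge1/(2k).$$
The hold thus lasts at most $4mk$ events in expectation. Staying in the tier requires more than $m^2/\ell$ events, so
$$2q_m\le\min(2,\ 8k\ell/m).$$

Condition on the history up to entry into tier $p$. Let $a_m$ be $m/W_p$ times the probability that round $m$ occurs in this tier. Then $a_{W_p}=1$, and for $m\ge W_p$ the above bounds on $2q_m$ also bound the factor from $a_m$ to $a_{2m}$. Hence $a_m\le e^{17}$ for $m\le\max(k,W_p)$. Beyond that point, $a_m$ at most doubles while $m<16k\ell$ and at least halves afterwards. Therefore
$$\sum_{m<k}a_m=O(\lambda),\qquad\sum_{m\ge k}a_m=O(\ell).$$

This gives the bound on $\mathbb E\Sigma_p$. Together with (12), it gives
$$\mathbb EW_{p+1}\le O(\lambda e^{-\ell/8}+\ell)\,\mathbb EW_p\le b\,\mathbb EW_p .$$

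If $B_p\ge B^*$, Lemma 4 shows that each round is calm or contains a safe trial. A round with a safe trial ends in a commitment or an error. So (12) gives $\mathbb EW_{p+1}\le2e^{-\ell/8}\,\mathbb E\Sigma_p$. ∎

**Proof of Theorem 2.** Start-up costs $O(\Lambda^6)$ by Lemma 1.

Consider the first calibration budget $B\ge B^*$. It is at most $2B^*\le2\Lambda^{10}N$. By Lemma 4, either its search contains a safe trial or $m_0$ is calm. The second case cannot occur in regime 2, and in regime 1 it makes the extra trial safe. So calibration ends with $B\le2B^*$. Its expected cost, including any commitment, is $O(B^*m_0)$.

In regime 2 we have $B^*m_0=\Lambda^{10}J^*$, which proves part 2.

In regime 1 we have $B^*m_0\le\Lambda^{13}J^*$ and $m_0<N^{1/3}/\Lambda$. Suppose the rounds begin. The extra trial has succeeded without error, so (3) gives
$$d(u[B_0/m_0])\le\theta_0+6\Lambda m_0^2/N\le2\theta_0\le8\Lambda^3/m_0 .$$
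Applying Lemma 2 to this measure from the initial state shows that $J^*=O(B_0\Lambda^3N/m_0^2)$. Hence
$$B^*\le B_0\Lambda^{14}N/n^3\le B_K .$$

Let $p^*\le K$ be the first tier with $B_p\ge B^*$. Lemma 5 gives $\mathbb EW_p\le b^pm_0$. For $1\le p\le p^*$ we have $B_pb^p=B_{p-1}b^{K+1}<B^*b^{K+1}$, and also $B_0\le2B^*$. Thus
$$B_p\,\mathbb EW_p\le b^{K+1}B^*m_0\qquad(0\le p\le p^*).$$

The choice of $K$ gives $b^K=L(N)^{\sqrt{1-3\alpha}+o(1)}=e^{o(\ell)}$. For $p\ge p^*$, Lemma 5 therefore gives
$$B_{p+1}\mathbb EW_{p+1}\le O(b^K\lambda e^{-\ell/8})\,B_p\mathbb EW_p\le\tfrac12B_p\mathbb EW_p .$$

The expected cost of all rounds is consequently
$$\sum_pO(B_p\,\mathbb E\Sigma_p)=O\big(\lambda Kb^{K+1}\Lambda^{13}\big)J^*\le L(N)^{\sqrt{1-3\alpha}+o(1)}J^*.$$
This proves part 1. ∎

### S3 Derivation of Theorem 3

Put $t=\lceil N^{2/5}\rceil$, $\rho=N^{2/5}/500$ and $U=\sum_{j\le T}u_j$. Suppose a policy $u(s,i)$ has $J\le\rho J^{\rm con}$ in both of the following scenarios.

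**Severe scenario: $\mathcal R_0=3$.** The constant $u=1$ gives $J^{\rm con}\le2\zeta$. Each event is a recovery with probability at least $1/4$. So (2) gives $\mathbb ET\le4\rho\zeta$ and $\mathbb EU\le8\rho$.

For $j\le N/4$, concavity of $\psi$ gives
$$d_j\ge\psi\big(2(1-u_j)\big)\ge\tfrac14-\tfrac32u_j .$$
If $t<T\le N/4$ and $U\le t/12$, then $X_T=0$ forces $-M_T\ge T/8\ge t/16+T/16$. By Markov's inequality and (4),
$$\mathbb P_{\rm severe}(T>t)\le\frac{16}{500}+\frac{96}{500}+e^{-t/128}<\frac14. \tag{13}$$

**Mild scenario: $\mathcal R_0=1-1/(8\sqrt t)$.** By (5), $J^{\rm con}\le8\sqrt t$. All drifts are negative, so (2) gives $\mathbb EU\le16\rho\sqrt t/\zeta<1/20$.

Comparison with the simple random walk gives
$$\mathbb P(T>j)\le2^{-j}\binom j{\lfloor j/2\rfloor}\le(j+1)^{-1/2},$$
and hence $\mathbb E(T\wedge t)\le2\sqrt t$. Since $\psi(r)\ge r-1$ on $[0,1]$, we have $d_j\ge-1/(8\sqrt t)-t/N-u_j$ for $j\le t$. Therefore
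$$\mathbb E_{\rm mild}X_{t\wedge T}\ge1-2\sqrt t\Big(\frac1{8\sqrt t}+\frac tN\Big)-\frac1{20}\ge\frac12. \tag{14}$$

**Comparison.** Define an auxiliary chain $\mathbb Q$. In a state with prevalence $i$ and mild drift $d$, it has an infection or a recovery with respective probabilities
$$\frac{(1+d)(i+2)}{2(i+1+d)}\qquad\text{and}\qquad\frac{(1-d)\,i}{2(i+1+d)} .$$
On paths that survive $t$ events, its density with respect to the mild chain is
$$\prod_{j\le t}\frac{X_j+1}{X_{j-1}+1+d_j}\ge\frac{X_t+1}2 .$$
By (14), $\mathbb Q(T>t)\ge1/4$.

In every state, the odds of an infection under $\mathbb Q$ are $(i+2)/i\le3$ times the mild odds. They are therefore at most the severe odds, because the policy uses the same measure in the same state.

Run $\mathbb Q$ and the severe chain event by event. Their prevalences have the same parity, so they cannot cross without first being equal. When they are equal the whole states agree, since the event count and the prevalence determine $S$. The chains can thus be coupled so that severe prevalence is never the smaller. This gives $\mathbb P_{\rm severe}(T>t)\ge1/4$, contradicting (13). ∎
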